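# Kalman Recursions Aggregated Online at the Minimax Rates in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We aggregate $M$ Kalman recursions, or any $M$ predictable forecasts, under the quadratic predictive risk. Up to $\log\log T$ terms, the adaptive algorithm of Adjakossa, Goude and Wintenberger has regret of order $\log M$ against the best expert and $\sqrt{T\log M}$ against the best convex combination. We construct one parameter-free algorithm whose two regrets are minimax, up to universal constants, for every $M$ and $T$. It solves one convex program per step. To our knowledge, no polynomial-time procedure was known to attain the optimal aggregation rate in all regimes, even for bounded data. Given a bound on the scale of the errors, the same rates hold with high probability for misspecified models with unbounded sub-Gaussian responses.

## 1. Introduction

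This paper is concerned with combining sequential forecasts at the smallest possible statistical cost, in polynomial time. The responses $(y_t)$ are adapted to a filtration $(\mathcal F_t)$, and $M\ge2$ experts provide $\mathcal F_{t-1}$-measurable predictions $\hat y_t^{(m)}$. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\mu_t=\mathbb E_{t-1}[y_t]$. The predictive risk of $a$ is $L_t(a)=\mathbb E_{t-1}[(a-y_t)^2]$. The model selection and aggregation regrets of a procedure $(\hat y_t)$ are
$$
R_T^S(m)=\sum_{t=1}^T\Big[L_t(\hat y_t)-L_t(\hat y_t^{(m)})\Big],\qquad
R_T^A(\pi)=\sum_{t=1}^T\Big[L_t(\hat y_t)-L_t\Big(\sum_m\pi_m\hat y_t^{(m)}\Big)\Big],
$$
where $\pi$ belongs to the simplex $\Lambda$ of $\mathbb R^M$. We write $R_T^S$ and $R_T^A$ for their maxima. The letters $C,c$ denote positive universal constants.

The main theorem of Adjakossa, Goude and Wintenberger (2020, Section 4.2) concerns their adaptive KAO algorithm. It assumes well-specified Kalman experts, bounded linearized risks, and $|\hat y_t^{(m)}-\mu_t|\le D$. For uniform initial weights it gives, almost surely,
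$$
R_T^S=O\Big(\log M+\frac{(\log\log T)^2}{\log M}\Big),\qquad
R_T^A=O\Big(\sqrt{T\log M}+\frac{\sqrt T\log\log T}{\sqrt{\log M}}\Big).
$$
With the same information, and without knowing $D$ or $T$, we obtain
$$
R_T^S\le CD^2\log M,\qquad R_T^A\le CD^2\,\Psi(M,T),\qquad T\ge1,
$$
where
$$
\Psi(M,T)\asymp
\begin{cases}
M\log(e\sqrt T/M),&M\le\sqrt T,\\[2pt]
T\wedge\sqrt{T\log(eM/\sqrt T)},&M\ge\sqrt T.
\end{cases}\tag{1}
$$
Our main result, Theorem 4.2, also allows arbitrary initial weights and unbounded experts. Theorem 4.1 dispenses with well-specification. Proposition 5.1 gives matching lower bounds.

The rate (1) is the sequential counterpart of the rate of Tsybakov (2003). Gerchinovitz and Yu (2014) proved it for bounded individual sequences. For large $M$, their algorithm aggregates about $M^{\sqrt T}$ points of a grid, and their efficient algorithms lose a logarithmic factor.

The polynomial-time guarantees known to us are of two kinds. Exponentiated gradient (Kivinen and Warmuth, 1997) and its relatives, including KAO, give $\sqrt{T\log M}$. Online ridge regression (Vovk, 2001; Azoury and Warmuth, 2001) and sampled continuous mixtures in the manner of Kalai and Vempala (2002) give $M$ times a logarithm. At $M=\sqrt{T\log T}$, for example, these bounds are at best of order $\sqrt{T\log T}$, whereas (1) is of order $\sqrt{T\log\log T}$. Our main contribution is to close this gap.

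For misspecified models with sub-Gaussian gradients, Wintenberger (2024) proved high-probability bounds of order $M^2(\log\log T)^2$ for model selection and $M\log T$ for optimization in dimension $M$. These cover more general losses, and the first needs no knowledge of the scale. Moulin, Esposito and van der Hoeven (2025) treat model selection under second moments, in expectation. For the square loss and a known scale, we obtain the rates $\log M$ and $\Psi(M,T)$ in deviation, uniformly in time.

Our construction uses several earlier ideas. We start from the forward regression of Vovk and of Azoury and Warmuth. We add a second-order correction, as in Cesa-Bianchi, Mansour and Stoltz (2007) and Wintenberger (2017). We pay for the instability of the weights with a log-determinant, as Jézéquel, Ostrovskii and Gaillard (2022) do in portfolio selection. The new ingredient is a *difference* of two log-determinants, which makes that device compatible with an entropic penalty while keeping the objective convex.

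## 2. Preliminaries

### 2.1. Kalman experts and their risks

From their well-specification assumption **(H)**, Adjakossa et al. derive the identity
$$
L_t(\hat y_t^{(m)})=X_t^\top P_t^{(m)}X_t+\sigma^{2(m)}.
$$
Here $X_t$ is the design, $P_t^{(m)}$ is the covariance computed by the $m$th recursion, and $\sigma^{2(m)}$ is a known variance. Their regret analysis uses **(H)** only through this identity. We retain the following consequence.

**(R)** Once $\hat y_t$ has been issued, the risks $L_t(\hat y_t^{(m)})$, $1\le m\le M$, are available.

Since
$$
L_t(a)-L_t(a')=(a-\mu_t)^2-(a'-\mu_t)^2=(a-a')(a+a'-2\mu_t),\tag{2}
$$
Condition **(R)** reveals $\mu_t$ whenever two experts disagree.

**Remark 2.1.** If the announced risks were exact and were used *before* predicting, (2) would give a non-positive regret. KAO uses them only afterwards, and our optimality statements refer to that protocol. Exact risks are in any case a strong requirement, so we also consider the following condition, which involves no state-space model.

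**(G)** We observe $y_t$, and $\mathbb E_{t-1}[e^{\lambda(y_t-\mu_t)}]\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\mathbb R$ and $t\ge1$.

### 2.2. The rate function

Define
$$
\psi(a)=\int_0^a\sqrt{\log(1+u^{-2})}\,du,\qquad \Psi(M,T)=T\wedge M\psi(\sqrt T/M).
$$
The integrand is decreasing, so $\psi$ is concave. Moreover,
$$
\frac1{1+u}\le\sqrt{\log(1+u^{-2})}\le\frac1u,\qquad
\psi(a)\ge a\sqrt{\log(1+a^{-2})}\ \vee\ \log(1+a).\tag{3}
$$
For $a\le1$, Jensen's inequality and $1+u^{-2}\le2u^{-2}$ give $\psi(a)\le a\sqrt{3+2\log(1/a)}$. For $a\ge1$, (3) then gives $\psi(a)\le\sqrt3+\log a$. These estimates prove (1).

Fix initial weights $\rho\in\Lambda$ with positive coordinates, and put $\ell_m=1+2\log(1/\rho_m)$. For $n\in(0,\infty)^M$, let
$$
\mathcal K(\pi,n)=\sum_{m=1}^M\Big[\frac{\pi_m}{\rho_m}\,\psi(\rho_m\sqrt{n_m})+\log(1+\rho_m\sqrt{n_m})\Big].
$$
This quantity increases with each $n_m$. By concavity,
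$$
\mathcal K(\pi,\kappa^2n)\le\kappa\,\mathcal K(\pi,n),\qquad\kappa\ge1.\tag{4}
$$
If $\rho$ is uniform and $\max_m n_m\le\bar n$, then (3) gives
$$
\mathcal K(\pi,n)\le2M\psi(\sqrt{\bar n}/M).\tag{5}
$$

## 3. The volumetric aggregation algorithm

This section is deterministic. At step $t$ we receive $x_t\in\mathbb R^M$, predict $\hat z_t$, and then receive $z_t\in\mathbb R$. For $t\ge0$, define the learning rates by
$$
n_{t,m}=\sum_{s\le t}x_{s,m}^2+\ell_m\Big(1\vee\max_{s\le t}x_{s,m}^2\Big),\qquad
\eta_{t,m}=\sqrt{\frac1{n_{t,m}}\log\Big(1+\frac1{\rho_m^2n_{t,m}}\Big)}.
$$
They are non-increasing in $t$. Since $n_{t,m}\ge1$, the logarithm is at most $\ell_m$, whence
$$
\eta_{t,m}|x_{t,m}|\le1.\tag{6}
$$

Let $\mathbf X_t$ be the matrix with rows $x_1^\top,\dots,x_t^\top$, and let $A_t=\mathbf X_t^\top\mathbf X_t$, with $A_0=0$. For a diagonal matrix $H\succeq0$, set
$$
f_t(H)=\log\det(I+HA_t)=\log\det(I+\mathbf X_tH\mathbf X_t^\top).
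$$
To a weight vector $p$ we associate
$$
U=\operatorname{diag}(\eta_{t,m}p_m),\qquad Q=\operatorname{diag}(p_m^2),\qquad\Sigma=U+Q.
$$
The penalty is
$$
\operatorname{pen}_t(p)=f_t(U+Q)-3f_t(U)+\sum_{m=1}^M\Big[4p_m\sum_{s\le t}\eta_{s,m}x_{s,m}^2+9\phi_{t,m}(p_m)\Big],
$$
where, writing $\eta=\eta_{t,m}$,
$$
\phi_{t,m}(u)=\int_{\rho_m}^u\frac{u-r}{r(r+\eta)}\,dr
=\frac1\eta\Big[u\log\frac u{\rho_m}-(u+\eta)\log\frac{u+\eta}{\rho_m+\eta}\Big]\ge0.
$$
This is a divergence of the classical Bose–Einstein entropy, and $\phi_{t,m}''(p_m)=1/\Sigma_{mm}$. It has the curvature of an entropy below $\eta$ and that of a logarithmic barrier above $\eta$.

> **Algorithm 1: volumetric aggregation.**
>
> **Parameter:** the initial weights $\rho$.
>
> **Recursion:** given $x_t$, compute the minimizer $p_t$ over $\Lambda$ of
> $$F_t(p)=\sum_{s<t}(z_s-x_s^\top p)^2+(x_t^\top p)^2+\operatorname{pen}_t(p).$$
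> Predict $\hat z_t=x_t^\top p_t$ and receive $z_t$.

For $p$ with positive coordinates, define
$$
P=(\Sigma^{-1}+A_t)^{-1},\qquad\tau=x_t^\top Px_t,\qquad\Gamma_t(p)=\tau+x_t^\top Ux_t.
$$
The matrix $P$ is the covariance of a static Kalman recursion initialized at $\Sigma$. We will show that the penalty grows by at least $\Gamma_t$ at step $t$, and that this growth pays for the instability of $p_t$.

### 3.1. Convex properties

Fix $t$ and drop it from the notation where convenient. Let $p$ have positive coordinates. A dot denotes differentiation in a direction $v\in\mathbb R^M$, so that $\dot U=\operatorname{diag}(\eta_{t,m}v_m)$ and $\dot Q=\operatorname{diag}(2p_mv_m)$.

Write $S_H=I+\mathbf XH\mathbf X^\top$ and $\|Z\|_S=\|S^{-1/2}ZS^{-1/2}\|_F$, where $\|\cdot\|_F$ is the Frobenius norm. Put
$$
\alpha=(v^\top\Sigma^{-1}v)^{1/2},\qquad\beta=\|\mathbf X\dot U\mathbf X^\top\|_{S_U}.
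$$
Since $p_m^2\le\Sigma_{mm}$,
$$
\|\Sigma^{-1}\dot Q\|_F\le2\alpha.\tag{7}
$$

**Lemma 3.1.** *We have $v^\top\nabla^2\operatorname{pen}_t(p)\,v\ge\alpha^2+\beta^2$.*

*Proof.* The second derivative of $\log\det S$ is $\operatorname{tr}(S^{-1}\ddot S)-\|\dot S\|_S^2$. As $\ddot\Sigma\succeq0$, the second derivative of $f_t(\Sigma)$ is at least
$$
-\|\mathbf X\dot\Sigma\mathbf X^\top\|_{S_\Sigma}^2\ge-2\|\mathbf X\dot U\mathbf X^\top\|_{S_\Sigma}^2-2\|\mathbf X\dot Q\mathbf X^\top\|_{S_\Sigma}^2.
$$
Recall that $\|JZJ^\top\|_F\le\|Z\|_F$ whenever $JJ^\top\preceq I$. Taking $J=S_\Sigma^{-1/2}S_U^{1/2}$ bounds the first norm on the right by $\beta$. Taking $J=S_\Sigma^{-1/2}\mathbf X\Sigma^{1/2}$ and $Z=\Sigma^{-1}\dot Q$ bounds the second by $2\alpha$. The contribution of $f_t(\Sigma)$ is thus at least $-2\beta^2-8\alpha^2$.

Since $U$ is linear in $p$, the term $-3f_t(U)$ contributes exactly $3\beta^2$. The functions $9\phi_{t,m}$ contribute $9\alpha^2$, and the remaining term is linear. ∎

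**Lemma 3.2.** *For every $p\in\Lambda$ with positive coordinates and every $\pi\in\Lambda$,*
$$
\operatorname{pen}_t(p)-\operatorname{pen}_{t-1}(p)\ge\Gamma_t(p),\qquad
\operatorname{pen}_T(\pi)\le20\,\mathcal K(\pi,n_T).
$$

*Proof.* The derivative $\partial f_t/\partial H_{mm}=(\mathbf X^\top S_H^{-1}\mathbf X)_{mm}$ is non-negative and non-increasing in $H$. Consequently,
$$
U\mapsto f_t(U+Q)-3f_t(U)\quad\text{is non-increasing in each }U_{mm}.\tag{8}
$$
The integral defining $\phi_{t,m}$ is also non-increasing in $\eta$. Thus replacing $\eta_{t-1}$ by $\eta_t$ inside $U$ and $\phi$ can only increase $\operatorname{pen}_{t-1}(p)$.

Next, for $H\succ0$, the matrix determinant lemma gives
$$
f_t(H)-f_{t-1}(H)=-\log\big(1-x_t^\top(H^{-1}+A_t)^{-1}x_t\big)=\log\big(1+x_t^\top(H^{-1}+A_{t-1})^{-1}x_t\big).
$$
This is at least $\tau$ for $H=\Sigma$, and at most $x_t^\top Ux_t$ for $H=U$. The linear term of the penalty increases by $4x_t^\top Ux_t$. The first assertion follows.

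For the second, put $a_m=\rho_m\sqrt{n_{T,m}}$ and $\lambda_m=\pi_m/\rho_m$. By (8), Hadamard's inequality and Bernoulli's inequality,
$$
f_T(U+Q)-3f_T(U)\le f_T(Q)\le\sum_m\log(1+\lambda_m^2a_m^2)\le2\sum_m(1+\lambda_m)\log(1+a_m).
$$
Since $x_{s,m}^2\le n_{s,m}-n_{s-1,m}$, comparison with an integral gives
$$
\pi_m\sum_{s\le T}\eta_{s,m}x_{s,m}^2\le\pi_m\int_0^{n_{T,m}}\sqrt{\frac1n\log\Big(1+\frac1{\rho_m^2n}\Big)}\,dn=2\lambda_m\psi(a_m).
$$
Finally, let $\eta=\eta_{T,m}$. Its integral form shows that $\phi_{T,m}(\pi_m)$ is at most $(\pi_m/\eta)\log(1+\eta/\rho_m)$ if $\pi_m\ge\rho_m$, and at most $\log(1+\rho_m/\eta)$ otherwise. By (3),
$$
\frac1{a_m(1+a_m)}\le\frac\eta{\rho_m}=\frac{\sqrt{\log(1+a_m^{-2})}}{a_m}\le\frac1{a_m^2}.
$$
Hence
$$
\phi_{T,m}(\pi_m)\le\lambda_ma_m\sqrt{\log(1+a_m^{-2})}+2\log(1+a_m).
$$
Adding the three estimates with their coefficients and using (3), we obtain
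$$
\operatorname{pen}_T(\pi)\le\sum_m\big[19\lambda_m\psi(a_m)+20\log(1+a_m)\big].\qquad∎
$$

### 3.2. The aggregation regret

For $z\in\mathbb R$, let $G_z(p)=F_t(p)-2z\,x_t^\top p$. By Lemma 3.1, it has a unique minimizer $p(z)$ over $\Lambda$, and $p(0)=p_t$. Its coordinates are positive, because $\phi_{t,m}'(0+)=-\infty$ while the other terms of $G_z$ are smooth on the closed simplex. The Hessian is positive definite, so $z\mapsto p(z)$ is smooth by the implicit function theorem. Define
$$
h_t(z)=G_z(p_t)-G_z(p(z)),\qquad\gamma_t=\Gamma_t(p_t).
$$
Both the function $h_t$ and the number $\gamma_t$ are determined before $z_t$ is received.

**Lemma 3.3.** *For all $z\in\mathbb R$, we have $0\le h_t(z)\le z^2\min\{1,\,2e^{12|z|}\gamma_t\}$.*

*Proof.* Write $x=x_t$ and $v=p'(z)$, and evaluate all matrices at $p(z)$. The vector $\nabla F_t(p(z))-2zx$ is orthogonal to the tangent space of $\Lambda$, which contains $v$. It follows that $h_t'(z)=2x^\top(p(z)-p_t)$. Thus $h_t(0)=h_t'(0)=0$ and $h_t''(z)=2x^\top v$.

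Differentiating the orthogonality relation and applying Lemma 3.1 gives
$$
2x^\top v=v^\top\nabla^2F_t\,v\ge2v^\top Av+\alpha^2+\beta^2.
$$
We have $(x^\top v)^2\le v^\top Av$. By Cauchy–Schwarz, we also have $(x^\top v)^2\le\tau(v^\top Av+\alpha^2)$. Therefore
$$
0\le x^\top v\le1\wedge2\tau,\qquad\alpha\vee\beta\le2\sqrt\tau.\tag{9}
$$

It remains to control $\Gamma=\Gamma_t(p(z))$ along the path. Set
$$
\xi=\Sigma^{-1}Px,\qquad\omega=\mathbf XPx,\qquad\zeta=\mathbf X^\top\omega.
$$
Then $x=\xi+\zeta$ and $\tau=\xi^\top\Sigma\xi+\|\omega\|^2$. The last coordinate of $\omega$ is $\tau$, so $\tau^2\le\tau$ and $\tau\le1$. Since $\dot\tau=\xi^\top\dot\Sigma\xi$,
$$
\frac{d\Gamma}{dz}=\xi^\top\dot\Sigma\xi+x^\top\dot Ux=\xi^\top\dot Q\xi+2x^\top\dot U\xi+\zeta^\top\dot U\zeta.
$$
By (7), the first term is at most $2\alpha\tau$ in absolute value. By (6), the second is at most $2\sum_m|v_m\xi_m|\le2\alpha\sqrt\tau$. For the third,
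$$
|\zeta^\top\dot U\zeta|\le\beta\,\omega^\top S_U\omega=\beta\big(\|\omega\|^2+\zeta^\top U\zeta\big)
\le\beta\big(\|\omega\|^2+2\xi^\top U\xi+2x^\top Ux\big)\le2\beta\Gamma.
$$
Using (9), we get
$$
\Big|\frac{d\Gamma}{dz}\Big|\le4\tau^{3/2}+4\tau+4\sqrt\tau\,\Gamma\le12\,\Gamma.
$$
Grönwall's lemma yields $\tau\le\Gamma\le e^{12|z|}\gamma_t$. By (9), $h_t''(z)\le\min\{2,4e^{12|z|}\gamma_t\}$. Integrating twice finishes the proof. ∎

**Theorem 3.4.** *For arbitrary sequences $(x_t,z_t)$, all $T\ge1$ and all $\pi\in\Lambda$, Algorithm 1 satisfies*
$$
\sum_{t=1}^T\big[(z_t-\hat z_t)^2-(z_t-x_t^\top\pi)^2\big]\le20\,\mathcal K(\pi,n_T)+\sum_{t=1}^T\big(h_t(z_t)-\gamma_t\big).
$$
*If $|z_t|\le1/5$ for all $t\le T$, the last sum is non-positive.*

No bound on the vectors $x_t$ is required, and the algorithm does not use $T$.

*Proof.* Let
$$
V_t=\min_{p\in\Lambda}\Big\{\sum_{s\le t}(z_s-x_s^\top p)^2+\operatorname{pen}_t(p)\Big\},
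$$
so that $V_0=0$. By the definition of $h_t$ and Lemma 3.2,
$$
\begin{aligned}
V_t&=z_t^2+G_{z_t}(p_t)-h_t(z_t)\\
&=\sum_{s<t}(z_s-x_s^\top p_t)^2+\operatorname{pen}_t(p_t)+(z_t-\hat z_t)^2-h_t(z_t)\\
&\ge V_{t-1}+\gamma_t+(z_t-\hat z_t)^2-h_t(z_t).
\end{aligned}
$$
Sum over $t$, bound $V_T$ by the value of its objective at $\pi$, and apply Lemma 3.2 again. The last assertion follows from Lemma 3.3, because $2e^{12/5}/25<1$. ∎

## 4. Model selection and online tuning of the scale

Let $c_t$ be any predictable reference forecast available to the procedure. The default choice is a median of the experts' predictions. Put $d_{t,m}=\hat y_t^{(m)}-c_t$ and, for $b>0$,
$$
N_{T,m}(b)=\frac1{b^2}\Big[\sum_{t\le T}d_{t,m}^2+\ell_m\Big(b^2\vee\max_{t\le T}d_{t,m}^2\Big)\Big].
$$

### 4.1. Known scale

We treat the output of Algorithm 1 as an additional expert, in the spirit of Yang (2004), and we clip the predictions as in Gerchinovitz (2013). The feedback $u_t$ is $\mu_t$ under **(R)** and $y_t$ under **(G)**. Each layer is trained on a target $2u_t-a$, where $a$ is its own clipped prediction. For the square loss, this is the shifted loss of van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2023).

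> **Algorithm 2: aggregation and model selection at scale $b$.**
>
> **Initialization:** $w_{1,0}=1/2$ and $w_{1,m}=\rho_m/2$ for $1\le m\le M$.
>
> **Recursion:**
> 1. Give $x_t=d_t/(50b)$ to Algorithm 1 and set $\hat y_t^{(0)}=c_t+50b\,\hat z_t$.
> 2. For $0\le m\le M$, let $\bar y_t^{(m)}$ be the projection of $\hat y_t^{(m)}$ onto $[c_t-b,c_t+b]$. Predict $\hat y_t=\sum_{m=0}^Mw_{t,m}\bar y_t^{(m)}$.
> 3. Receive $u_t$. Give $z_t=(2u_t-\bar y_t^{(0)}-c_t)/(50b)$ to Algorithm 1, and update the normalized weights by
> $$w_{t+1,m}\propto w_{t,m}\exp\Big(-\frac{(2u_t-\hat y_t-\bar y_t^{(m)})^2}{72b^2}\Big).$$

If $c_t$ lies in the convex hull of the experts' predictions, so does $\hat y_t$.

**Theorem 4.1.** *Suppose that $|\mu_t-c_t|\le b$ for all $t$, and that the adapted sequence $\varepsilon_t=u_t-\mu_t$ satisfies $\mathbb E_{t-1}[e^{\lambda\varepsilon_t}]\le e^{\lambda^2b^2/2}$ for all $\lambda\in\mathbb R$. Let $0<\delta<1$ and $r=\log(6/\delta)$. With probability at least $1-\delta$, simultaneously for all $T$, $m$ and $\pi$, Algorithm 2 satisfies*
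$$
R_T^S(m)\le40\,b^2\big(\log(2/\rho_m)+r\big),\qquad
R_T^A(\pi)\le5\cdot10^4\,b^2\big(\mathcal K(\pi,N_T(b))+r\big).
$$

The experts may be misspecified and unbounded. To obtain uniformity in $\pi$, the proof runs a second copy of Algorithm 1 on the noise. This use of regret bounds as martingale inequalities comes from Rakhlin and Sridharan (2017).

*Proof.* After translating and rescaling, assume $c_t=0$ and $b=1$. We use Ville's inequality six times: a non-negative supermartingale starting at $1$ stays below $e^r$ at all times with probability at least $1-e^{-r}$.

Write $\Delta(z;a,a')=(z-a)^2-(z-a')^2$. With $v=a'-a$,
$$
\Delta(2u_t-a;a,a')=4(\mu_t-a)v+4\varepsilon_tv-v^2,\qquad
\Delta(a-2\varepsilon_t;a,a')=-4\varepsilon_tv-v^2.\tag{10}
$$
By (2), the average of these two quantities is $L_t(a)-L_t(a')$. For every predictable sequence $(v_t)$ and either sign, the assumption on $\varepsilon_t$ shows that
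$$
\exp\Big(\frac18\sum_{t\le T}(\pm4\varepsilon_tv_t-v_t^2)\Big)\tag{11}
$$
is a supermartingale.

*Model selection.* Let $v_{t,m}=\bar y_t^{(m)}-\hat y_t$ and $g_{t,m}=(\mu_t-\hat y_t)v_{t,m}/18$. Then
$$
|g_{t,m}|\le\tfrac29,\qquad g_{t,m}^2\le v_{t,m}^2/81,\qquad\sum_{m=0}^Mw_{t,m}g_{t,m}=0.
$$
Using (10) and $e^{g-g^2}\le1+g$ for $g\ge-1/2$, we obtain
$$
\mathbb E_{t-1}\exp\Big(\frac{\Delta(2u_t-\hat y_t;\hat y_t,\bar y_t^{(m)})}{72}\Big)\le\exp\Big(g_{t,m}-\frac{v_{t,m}^2}{81}\Big)\le1+g_{t,m}.
$$
Consider
$$
W_T=\sum_{m=0}^Mw_{1,m}\exp\Big(\frac1{72}\sum_{t\le T}\Delta(2u_t-\hat y_t;\hat y_t,\bar y_t^{(m)})\Big).
$$
The terms of $W_{t-1}$ are proportional to $w_{t,m}$, so $(W_T)$ is a supermartingale. So is the mixture, with weights $w_{1,m}$, of the processes (11) built from $v_{t,m}$ with the minus sign. Apply Ville's inequality to both and average the two expressions in (10). This gives
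$$
\sum_{t\le T}\big[L_t(\hat y_t)-L_t(\bar y_t^{(m)})\big]\le\frac{72+8}2\Big(\log\frac1{w_{1,m}}+r\Big),\qquad0\le m\le M.\tag{12}
$$
Clipping does not increase the risk, because $|\mu_t|\le1$. The first bound follows.

*Aggregation.* Put $a_t=\bar y_t^{(0)}$ and $y_t^\pi=\sum_m\pi_m\hat y_t^{(m)}$. Define the targets
$$
Z_t^+=2u_t-a_t,\qquad Z_t^-=a_t-2\varepsilon_t.
$$
Let $a_t^\pm/50$ be the predictions of Algorithm 1 run on the inputs $x_t$ and the targets $z_t^\pm=Z_t^\pm/50$. Both sequences of predictions are predictable, and $a_t^+=\hat y_t^{(0)}$. We decompose
$$
\Delta(Z_t^\pm;a_t,y_t^\pi)=\Delta(Z_t^\pm;a_t,a_t^\pm)+\Delta(Z_t^\pm;a_t^\pm,y_t^\pi).\tag{13}
$$
Since $a_t$ is the projection of $a_t^+$ onto an interval containing $\mu_t$,
$$
(\mu_t-a_t)(a_t^+-a_t)\le0.\tag{14}
$$
By (10), the first term on the right of (13) is therefore at most $\pm4\varepsilon_tv_t-v_t^2$, with $v_t=a_t^\pm-a_t$. Two further applications of Ville's inequality, to (11), bound its sum by $8r$ for each sign.

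For the second term, fix a sign and write $z=z_t^\pm$. Lemma 3.3 and $e^h\le1+he^h$ give
$$
e^{h_t(z)}\le1+2\gamma_tz^2e^{12|z|+z^2}\le1+\frac2{37}\gamma_te^{74z^2}.
$$
The last step uses $12|z|\le1+36z^2$ and $37z^2\le e^{37z^2-1}$. Since $|z|\le(3+2|\varepsilon_t|)/50$, we have $74z^2\le1+\varepsilon_t^2/4$. Integrating the assumption on $\varepsilon_t$ over $\lambda\sim\mathcal N(0,1/2)$ gives $\mathbb E_{t-1}e^{\varepsilon_t^2/4}\le\sqrt2$. Hence
$$
\mathbb E_{t-1}e^{h_t(z)}\le1+\frac{2\sqrt2\,e}{37}\gamma_t\le e^{\gamma_t}.
$$
The last two applications of Ville's inequality give $\sum_{t\le T}(h_t(z_t^\pm)-\gamma_t)\le r$ for both copies. Since $n_{T,m}\le N_{T,m}(1)$, Theorem 3.4 yields
$$
\sum_{t\le T}\Delta(Z_t^\pm;a_t^\pm,y_t^\pi)\le2500\big(20\,\mathcal K(\pi,N_T(1))+r\big).
$$
Average (13) over the two signs and add (12) for $m=0$. We obtain
$$
R_T^A(\pi)\le40(\log2+r)+8r+2500\big(20\,\mathcal K(\pi,N_T(1))+r\big),
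$$
which implies the second bound. ∎

### 4.2. Adaptive scale

Under **(R)**, a doubling argument (Cesa-Bianchi and Lugosi, 2006) removes the parameter $b$. If all experts agree at some step, we predict their common value and otherwise ignore the step. It contributes nothing to either regret. At all other steps, (2) provides $\mu_t$ after the prediction.

> **Algorithm 3: adaptive scale.**
>
> **Initialization:** $b=0$.
>
> **Recursion:** predict $c_t$ if $b=0$, and otherwise follow Algorithm 2 with $u_t=\mu_t$. If $|\mu_t-c_t|>b$, set $b=2|\mu_t-c_t|$ and restart Algorithm 2 at the next step.

**Theorem 4.2.** *Assume* **(R)**. *Almost surely, for all $T$, $m$, $\pi$ and every $D>0$ with $D\ge\max_{t\le T}|\mu_t-c_t|$, Algorithm 3 satisfies*
$$
R_T^S(m)\le600\,D^2\log(e/\rho_m),\qquad R_T^A(\pi)\le CD^2\,\mathcal K(\pi,N_T(D)).
$$

The number $D$ may depend on the trajectory and on $T$. It measures the error of the reference forecast alone. In particular, with the median as reference, a minority of diverging recursions does not spoil the model selection bound.

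*Proof.* Apply Theorem 4.1 to deterministic sequences, with $\varepsilon_t=0$ and $\delta=6e^{-2}<1$. A deterministic event of positive probability is certain. Its bounds therefore hold with $r=2$ along every finite sequence of steps on which $u_t=\mu_t$ and $|\mu_t-c_t|\le b$.

Let $b_1<\dots<b_J$ be the positive scales chosen up to the end of step $T$, and let $b_0=0$. We have $b_j\ge2b_{j-1}$ and $b_J\le2D$, so
$$
\sum_jb_j\le4D,\qquad\sum_jb_j^2\le\frac{16}3D^2.
$$
At the step where $b_j$ is chosen, $|\hat y_t-\mu_t|\le b_{j-1}+b_j/2\le b_j$. That step costs at most $b_j^2$ against any comparator. The other steps played at scale $0$ have $\hat y_t=\mu_t$ and non-positive regret. The other steps played at scale $b_j$ are covered by the preceding paragraph. Thus
$$
R_T^S(m)\le\sum_jb_j^2\big(40\log(2/\rho_m)+81\big)\le600\,D^2\log(e/\rho_m).
$$

Moreover, $N_T(b_j)\le(2D/b_j)^2N_T(D)$ coordinatewise. By (4),
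$$
\sum_jb_j^2\,\mathcal K(\pi,N_T(b_j))\le2D\,\mathcal K(\pi,N_T(D))\sum_jb_j\le8D^2\,\mathcal K(\pi,N_T(D)).
$$
The remaining terms of the aggregation regret total at most $CD^2$. They are absorbed because $\mathcal K(\pi,N_T(D))\ge\sum_m\log(1+\rho_m)\ge\log2$. ∎

**Corollary 4.3.** *Let $\rho$ be uniform, let $c_t$ be a median of the experts, and suppose that $|\hat y_t^{(m)}-\mu_t|\le D$ for all $t,m$.*

*(i) Under* **(R)**, *Algorithm 3 satisfies almost surely, for all $T$,*
$$
R_T^S\le600\,D^2\big(T\wedge\log(eM)\big),\qquad R_T^A\le CD^2\,\Psi(M,T).
$$
*(ii) Under* **(G)**, *Algorithm 2 with $u_t=y_t$ and $b=D\vee\sigma$ satisfies, with probability at least $1-\delta$, for all $T$,*
$$
R_T^S\le40\,b^2\log(12M/\delta),\qquad R_T^A\le Cb^2\big(\Psi(M,T)+\log(6/\delta)\big).
$$

*Proof.* Both $c_t$ and $\hat y_t$ lie in the convex hull of the experts' predictions. Hence $|c_t-\mu_t|\le D$, and both regrets are at most $TD^2$.

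Put $\ell=1+2\log M$. For $b\ge D$, we have $N_{T,m}(b)\le4(T+\ell)$. If $T\ge\ell$, then (4) and (5) give $\mathcal K\le6M\psi(\sqrt T/M)$. If $T<\ell$, then $T\le2M$ and $\log(1+M/2)\ge\frac12\log(2M)\ge\ell/4$. By (3),
$$
M\psi(\sqrt T/M)\ge\sqrt{T\log(1+M^2/T)}\ge T/2,
$$
so the bound $TD^2$ suffices in this case. Theorems 4.1 and 4.2 now give the claims. ∎

## 5. Discussion and examples

### 5.1. Optimality

Gerchinovitz and Yu (2014) give a lower bound for $\ell^1$-balls that is tight up to logarithmic factors. Standard arguments give the exact order in our setting.

**Proposition 5.1.** *Consider any procedure that, at step $t$, knows the experts' predictions up to time $t$ and $\mu_1,\dots,\mu_{t-1}$. Over deterministic sequences with $y_t=\mu_t\in[-1,1]$ and $\hat y_t^{(m)}\in[-1,1]$,*
$$
\sup R_T^S\ge T\wedge\lfloor\log_2M\rfloor,\qquad\sup R_T^A\ge c\,\Psi(M,T).
$$

*Proof.* It suffices to bound the average regret over randomly drawn sequences.

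*Case $M\ge10\sqrt T$.* Let
$$
k=\lceil4\sqrt T\rceil,\qquad j=T\wedge\lfloor\log_2(M/k)\rfloor\ge1,\qquad l=\lfloor T/j\rfloor.
$$
Split the first $jl\ge T/2$ steps into $j$ blocks of length $l$, and set all later data to zero. Draw independent uniform signs $\mu_t$ and $\epsilon_{t,i}$, $i\le k$. For each $i$ and each $s\in\{-1,1\}^j$, one expert predicts $s_q\epsilon_{t,i}$ on block $q$. This uses $k2^j\le M$ experts, and the others predict zero.

For each $i$, choose $s_q$ to be the sign of $\sum\mu_t\epsilon_{t,i}$ over block $q$, with ties resolved as $+1$. Call the resulting expert $g_{t,i}$. The variables $\mu_tg_{t,i}$ are independent over $i$. By exchangeability within blocks, their mean is $\nu=\mathbb E|S_l|/l$, where $S_l$ is a sum of $l$ independent signs. Hölder's inequality and $\mathbb ES_l^4\le3l^2$ give $\nu\ge1/\sqrt{3l}$. Furthermore,
$$
\mathbb E\Big(\mu_t-\frac1k\sum_ig_{t,i}\Big)^2\le(1-\nu)^2+\frac1k\le1-\nu+\frac1k,
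$$
whereas $\mathbb E(\mu_t-\hat y_t)^2\ge1$. Hence $\mathbb ER_T^A\ge jl(\nu-1/k)\ge0.2\sqrt{Tj}$, which has the order (1).

For any $M$, the same construction with $k=l=1$ and $j=T\wedge\lfloor\log_2M\rfloor$ contains a perfect expert. This proves the model selection bound.

*Case $M<10\sqrt T$.* Expert $M$ predicts zero, and the others predict independent signs $\epsilon_{t,m}$. Draw $\pi_1^*,\dots,\pi_{M-1}^*$ independently from the squared-cosine density on $[0,1/(2M)]$, whose Fisher information is $J\le160M^2$. Given these variables, draw independent $\mu_t\in\{-1,1\}$ with means $g_t=\sum_{m<M}\pi_m^*\epsilon_{t,m}\in[-\frac12,\frac12]$.

The average regret against $\pi^*$ at step $t$ is $\mathbb E(\hat y_t-g_t)^2$. Let $\hat\pi_{t,m}$ be the average of $\hat y_t\epsilon_{t,m}$ over the current signs, which depends only on the first $t-1$ steps. By Bessel's inequality,
$$
\mathbb E(\hat y_t-g_t)^2\ge\sum_{m<M}\mathbb E(\hat\pi_{t,m}-\pi_m^*)^2.
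$$
For a smooth prior vanishing at the ends of its interval, the van Trees inequality (Gill and Levit, 1995) bounds the Bayes quadratic risk below by $1/(I+J)$, where $I$ bounds the Fisher information of the sample. Conditionally on the other coordinates, each step carries information $1/(1-g_t^2)\le4/3$ about $\pi_m^*$. Thus
$$
\mathbb ER_T^A\ge\sum_{t=1}^T\frac{M-1}{4(t-1)/3+160M^2}\ge\frac34(M-1)\log\Big(1+\frac T{120M^2}\Big).
$$
Since $\sqrt T/M>1/10$, this is at least $cM\psi(\sqrt T/M)$. ∎

### 5.2. Computational cost

Algorithm 1 stores $A_t$ and $O(M)$ other numbers. The value and gradient of $F_t$ cost $O(M^3)$ real arithmetic operations and logarithms. For a convex function on $\Lambda$ with values in $[0,B]$, the ellipsoid method finds an $\epsilon$-minimizer in $O(M^2\log(2+MB/\epsilon))$ evaluations (Bubeck, 2015, Theorem 2.4). Lemma 3.2 allows
$$
B=\sum_{s<t}(|z_s|+\|x_s\|_\infty)^2+\|x_t\|_\infty^2+20\max_\pi\mathcal K(\pi,n_t).
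$$

Accuracy $\epsilon=t^{-4}$ suffices. Indeed, $F_t(p)-(x_t^\top p)^2$ is convex, so an $\epsilon$-minimizer $p$ satisfies $|x_t^\top(p-p_t)|\le t^{-2}$. In the proof of Theorem 4.1, keep $a_t^+$ as the exact prediction on the targets actually used. Only (14) changes, and its right-hand side becomes $100t^{-2}$. This adds at most $400b^2$ to the aggregation regret.

Each step therefore costs $O(M^5)$ operations, up to a factor logarithmic in $t$, $1/\min_m\rho_m$ and the magnitude of the normalized data.

### 5.3. Comparison with KAO

Suppose that $|\hat y_t^{(m)}-\mu_t|\le D$ and $T\ge\max_m\ell_m$. For arbitrary initial weights, Theorem 4.2 and the estimates of Section 2.2 imply
$$
R_T^A(\pi)\le CD^2\sum_m\pi_m\sqrt{T\log\Big(e+\frac1{\rho_m\sqrt T}\Big)}.
$$
This is the form of the KAO bound, with $1/\rho_m$ divided by $\sqrt T$ and without the $\log\log T$ term.

The KAO bound can still be smaller when its linearized risks happen to be much smaller than $D^2$. That advantage can be retained by adding the KAO forecast as an expert with initial weight $1/2$. By Theorem 4.2, our cumulative risk then never exceeds that of KAO by more than $CD^2$.

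### 5.4. The dynamic setting

For recursions tracking random walks, Adjakossa et al. obtain an aggregation bound of order $T^{3/2}$, assuming that the aggregated forecast stays within $D$ of $\mu_t$. Take any forecast with that property as $c_t$.

Suppose that $k<M$ designated recursions satisfy $|d_{t,m}|\le DT^\kappa$ for $t\le T$ and some fixed $\kappa\ge0$, while the others satisfy $|d_{t,m}|=O(D)$. Spread half of the initial weight uniformly over each group. For $T\ge2\vee\log M$, Theorem 4.2 gives
$$
R_T^S=O(D^2\log M),\qquad R_T^A=O\Big(D^2\big(k\log T+\sqrt{T\log M}\big)\Big).
$$
The drifting recursions are paid for at a parametric rate and the others at an entropic rate, even when the comparator mixes both groups. If all recursions drift polynomially, uniform weights give $R_T^A=O(D^2M\log T)$.

### 5.5. Individual sequences

Consider regression over the $\ell^1$-ball of radius $B$ in $\mathbb R^d$, with input coordinates bounded by $X$ and responses bounded by $Y$. Use the $2d$ vertices of the ball as experts, with uniform weights, and divide predictions and responses by $5Y$. When $T\wedge(TB^2X^2/Y^2)\ge1+2\log(2d)$, Theorem 3.4 and (5) bound the regret by
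$$
C\,dY^2\,\psi\Big(\frac{BX\sqrt T}{dY}\Big).
$$
This is the order of Theorem 1 of Gerchinovitz and Yu (2014), now attained in polynomial time. The range includes the regime in which they need an exponential-size grid.

## 6. Conclusion

One polynomial-time procedure attains the minimax model selection and aggregation regrets for every number of experts and every horizon. With the risk information used by KAO, it is parameter-free and its guarantees hold almost surely. Without that information, it attains the same rates with high probability under sub-Gaussian noise, but it needs a bound on the scale. Our constants are large, and the cost per step is well above the linear cost of KAO. Whether the optimal rates can be reached at nearly linear cost remains open.
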